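# Exceptional Families of Elements without Compactness or Monotonicity: An Alternative Theorem for Decoupled Functions in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous complementarity problem in $\mathbf R^n$ has a solution or a regular exceptional family of elements. We extend this alternative to separable Hilbert spaces with no assumption of compactness or monotonicity. The complementary pairs of the cone must form a weakly sequentially closed set, as they do for $\ell^2_+$. The function must be *decoupled*: it is weakly sequentially continuous, uniformly continuous on bounded sets, and its mixed second differences vanish in an iterated limit along weakly null sequences. Then there is a solution, a regular exceptional family, or an approximate exceptional family with a constant multiplier. Examples show that the third case, the condition on second differences and the condition on the cone cannot be deleted.

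**Key words:** Exceptional family of elements, Complementarity problem, Measure of noncompactness, Degree modulo 2

## 1. Introduction

Exceptional families of elements go back to Smith [21] and to Isac, Bulavski and Kalashnikov [11]. The main theorem of Isac and Carbone [12], first obtained by Kalashnikov [14], states that a continuous complementarity problem on a cone of $\mathbf R^n$ has a solution or a regular exceptional family. From it they deduce solvability under their condition $(\theta)$.

In infinite dimensions, the versions of this alternative known to us assume compactness or a form of monotonicity. They concern completely continuous fields and related classes [10], operators of class $(S)_+$ and their limits [6], and quasimonotone operators [4]. Isac and Németh [13] call a function REFE-acceptable if the alternative holds for it, and give several classes of such functions. The recent existence theorems of Németh [17] also assume complete continuity. The difficulty is present for linear operators. Ernst and Théra [8] proved that only those which are pseudomonotone in the sense of Brezis give solvable variational inequalities on all bounded closed convex sets. In Section 7 we give an affine function on $\ell^2_+$ which is not REFE-acceptable.

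Our purpose is to find the form which the alternative takes outside these classes. We consider *decoupled* functions on cones whose complementary pairs form a weakly sequentially closed set. Decoupled functions include all continuous functions on $\mathbf R^n$, all bounded linear operators, Lipschitz superposition operators on $\ell^2$, and quasilinear functions $A(x)x+g(x)$ with strongly continuous coefficients. They are closed under sums and compositions.

Theorem 8 shows that the classical alternative can then fail in only one way: for a single multiplier $\mu>0$, the conditions defining an exceptional element hold with arbitrarily small error near arbitrarily large spheres. No properness or spectral condition is assumed. In $\mathbf R^n$ the theorem reduces to that of [12]. It does not contain the infinite-dimensional results above, which allow arbitrary cones and do not require weak continuity.

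The proof has two parts. The first is a continuation principle which needs properness only near the solutions being continued. It uses the quantities of Furi, Martelli and Vignoli [9], the reduction to compact convex sets from Nussbaum's index [18], and the uniqueness argument of Amann and Weiss [2]. For differentiable Fredholm maps and their perturbations, degree and continuation theories are available [3, 16, 20], but our maps contain a projection and need not be differentiable. The second part shows that a loss of compactness can be repeated any number of times. This idea comes from the Brezis–Lieb lemma [5] and from multibump constructions, in particular Ackermann's BL-splitting maps [1]. Testing properness on a problem at infinity is familiar from Rabier and Stuart [19].

As applications we extend condition $(\theta)$ and the fixed point theorems of Schaefer and Altman, and we treat quasilinear problems.

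## 2. Preliminaries

Let $H\ne\{0\}$ be a real separable Hilbert space, $K\subset H$ a closed convex cone and $K^*$ its dual. The projection onto a closed convex set $D$ is denoted by $P_D$, and weak convergence by $\rightharpoonup$. A pair $(x,u)$ is *complementary* if $x\in K$, $u\in K^*$ and $\langle x,u\rangle=0$. By Moreau's theorem,

$$(x,u)\text{ is complementary}\iff x=P_K(x-u).\tag{1}$$

Given $f:H\to H$, the problem $NCP(f,K)$ asks for $x$ such that $(x,f(x))$ is complementary.

A continuous map is *compact* if its range is relatively compact. A map is *strongly continuous* if it takes each weakly convergent sequence to a sequence converging in norm to the image of the limit. Strongly continuous maps on $H$ are uniformly continuous on bounded sets. Weakly sequentially continuous maps on $H$ are bounded on bounded sets.

Fix finite-dimensional subspaces $E_1\subset E_2\subset\cdots$ with dense union, and write $P_N=P_{E_N}$. The Hausdorff measure of noncompactness of a bounded set $A$ is

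$$\chi(A)=\lim_{N\to\infty}\ \sup_{x\in A}\|x-P_Nx\|,\qquad\chi(\emptyset)=0.$$

It vanishes exactly on relatively compact sets, is monotone, and satisfies $\chi(A+A')\le\chi(A)+\chi(A')$. It is unchanged by adjoining a compact set or taking the closed convex hull. Moreover,

$$\chi(A)=\sup\{\limsup\|x_n-x\| : x_n\in A,\ x_n\rightharpoonup x\}.\tag{2}$$

Indeed, $\limsup\|x_n-x\|\le\sup_{y\in A}\|y-P_Ny\|+\|x-P_Nx\|$ for every $N$. Conversely, choose $x_N\in A$ with $\|x_N-P_Nx_N\|\to\chi(A)$ and pass to a weakly convergent subsequence.

We use the Leray–Schauder degree, including its homotopy invariance on open subsets of $H\times[0,1]$. We also use Dugundji's theorem: a continuous map from a closed subset of a metric space into $H$ has a continuous extension with values in the convex hull of its range. See [7] for both.

## 3. A continuation principle

In this section $E\subset H$ is a subspace of finite dimension $m\ge1$, $B$ is a closed ball of positive radius about $0$ in $E^\perp$, $B^\circ$ is its interior in $E^\perp$, and $X=E+B^\circ$. All maps are continuous and bounded on bounded sets.

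For $A\subset H\times[0,1]$ let $\hat A$ be its projection to $H$, and for $A\subset H$ let $\hat A=A$. If $k$ maps a subset of either space into $H$, let $[k]$ be the least constant such that $\chi(k(A))\le[k]\chi(\hat A)$ for all bounded $A$ in its domain. This quantity is subadditive. On a bounded domain, $[k]=0$ means that $k$ is compact.

Suppose that $\Phi$ is defined on a closed bounded set and $\chi(\Phi(A))\ge c\chi(\hat A)$ for all $A$, with $c>0$. Then $\Phi$ is proper. In particular its zero set is compact, and $\|\Phi\|$ is bounded away from $0$ on each closed subset without zeros.

**LEMMA 1.** *Let $Y$ be a bounded subset of $H$ or $H\times[0,1]$. Let $T,k:Y\to H$ satisfy $\chi(T(A))\ge c\chi(\hat A)$ for all $A\subset Y$, where $c>[k]$. Then every nonempty compact set $S\subset H$ lies in a compact convex set $D\subset\overline{\rm conv}(S\cup k(Y))$ such that*

$$T(y)\in{\rm conv}(D\cup\{k(y)\})\ \Longrightarrow\ k(y)\in D.\tag{3}$$

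*For any nonempty compact convex $D$ satisfying (3), and any $\lambda\in[0,1]$,*

$$T(y)=(1-\lambda)k(y)+\lambda P_Dk(y)\iff T(y)=k(y).\tag{4}$$

*Proof.* Put $D_0=\overline{\rm conv}(S\cup k(Y))$ and $D_{j+1}=\overline{\rm conv}(S\cup k(T^{-1}D_j))$. These sets decrease and $\chi(D_{j+1})\le([k]/c)\chi(D_j)$. Hence $D=\bigcap D_j$ is compact and convex, and contains $S$.

Let $y$ satisfy the premise of (3). If $k(y)\in D_j$, then $T(y)\in D_j$, and so $k(y)\in D_{j+1}$. Since $k(y)\in D_0$, we obtain (3). Either equation in (4) gives $k(y)\in D$ by (3), and then the two equations coincide. □

We call a nonempty compact convex set satisfying (3) *fundamental* for $(T,k)$. It remains fundamental when the domain is restricted.

**DEFINITION 1.** For $T:B\to H$, let $\omega(T)$ be the largest $c\in[0,1]$ such that $\chi(T(A))\ge c\chi(A)$ for all $A\subset B$. We call $T$ a *model* if $\omega(T)>0$. We extend it to $E+B$ by $T(v+w)=T(w)$, which preserves this inequality for bounded sets.

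For $\varepsilon\ge0$, the class $\mathcal A(T,\varepsilon)$ consists of the pairs $(\Phi,U)$ such that $U\subset X$ is bounded and open, $\Phi:U\to H$ has a compact zero set, and $[T-\Phi]\le\varepsilon$. A *homotopy* in this class is defined by the same conditions, with $U$ replaced by a bounded relatively open subset of $X\times[0,1]$.

We denote by $\mathcal D(T,\varepsilon)$ the vector space of functions $d:\mathcal A(T,\varepsilon)\to\mathbf Z/2$ such that:

(d₁) $d(\Phi,U)=d(\Phi,U_1)+d(\Phi,U_2)$ whenever $U_1,U_2\subset U$ are disjoint open sets whose union contains all zeros of $\Phi$;

(d₂) $d$ takes the same value at the two ends of each homotopy.

Empty sets are allowed in (d₁). Thus $d$ has the excision property and vanishes on maps without zeros.

**LEMMA 2.** *If $0\le\varepsilon<\omega(T)$, the restriction map $\mathcal D(T,\varepsilon)\to\mathcal D(T,0)$ is bijective.*

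*Proof.* Let $(T-k,U)\in\mathcal A(T,\varepsilon)$ and let $D$ be fundamental for $(T,k)$. By (4), the segment from $T-k$ to $T-P_Dk$ is a homotopy in $\mathcal A(T,\varepsilon)$. Since $P_Dk$ is compact, restriction is injective.

Given $d\in\mathcal D(T,0)$, put $\tilde d(T-k,U)=d(T-P_Dk,U)$. Any two fundamental sets lie in a third, so to prove independence of $D$ it suffices to compare $D\subset D'$. If
$$T(y)=(1-s)P_{D'}k(y)+sP_Dk(y),$$
then $T(y)\in D'$. Hence $k(y)\in D'$ by (3), and $T(y)=k(y)$ by (4). The converse also follows from (3). The two reduced maps are therefore homotopic in $\mathcal A(T,0)$.

Properties (d₁) and (d₂) for $\tilde d$ follow by using one fundamental set for the whole map or the whole homotopy. If $k$ is compact we may take $D\supset k(U)$, so $\tilde d$ extends $d$. □

**DEFINITION 2.** A closed bounded set $Y$ is *thin* if $Y\subset E'+B$ for an affine hyperplane $E'$ of $E$. A map $\Phi:Y\to H$ is *removable* if for every $\eta>0$ there is a compact map $h:Y\to H$ with $\|h(y)\|\le\eta$ and $\Phi(y)\ne h(y)$ for all $y\in Y$.

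A model $T$ is *good* if $\mathcal D(T,0)$ has exactly one nonzero element and $T-C$ is removable for every compact map $C$ on a thin set.

**LEMMA 3.**

(i) *For $v_0\in E$, the model $T(w)=v_0+w$ is good.*

(ii) *If $T$ is good, every map $\Phi$ on a thin set with $[T-\Phi]<\omega(T)/2$ is removable.*

(iii) *If $T$ is good and $T':B\to H$ satisfies $[T-T']<\omega(T)/4$, then $T'$ is a good model.*

*Proof.* (i) The class $\mathcal A(T,0)$ consists of compact fields $I-C$, so the Leray–Schauder degree modulo 2 is a nonzero element of $\mathcal D(T,0)$.

For uniqueness we follow [2]. Let $d\in\mathcal D(T,0)$. By excision and a small linear homotopy we may assume that $C$ has values in a finite-dimensional subspace $M\supset E$. The homotopy $z-C((1-s)z+sP_Mz)$, on the open set where it is defined, does not move the zeros. It ends at the product of a map in $M$ with the identity of $M^\perp$. After excision, a small homotopy makes the first factor smooth with finitely many zeros, all nondegenerate.

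By (d₁) and linearization, $d$ is now a sum of values on invertible affine maps. Since $X$ and the two components of $GL(M)$ are path connected, each summand is a number $d_+$ or $d_-$ depending only on the sign of the determinant. The homotopy $(\xi_1^2-s,\xi_2,\dots)$, with $s$ passing through $0$, gives $d_++d_-=0$. Thus $d$ is $d_+$ times the degree modulo 2.

Next let $C$ be compact on a thin set $Y$. Choose a finite-dimensional $M\supset E$ with $\|C-P_MC\|\le\eta/3$. The compact set $Y\cap M$ lies in a hyperplane of $M$. Approximate $I-P_MC$ on it, within $\eta/3$, by a polynomial map $\psi:M\to M$. As $\psi(Y\cap M)$ has measure zero, it omits some $b\in M$ with $\|b\|\le\eta/3$.

Extend $I-P_MC-\psi+b$ from $Y\cap M$ to a map $h_1:Y\to M$ with $\|h_1\|\le2\eta/3$, and put $h=P_MC-C+h_1$. A zero of $I-C-h=I-P_MC-h_1$ would lie in $Y\cap M$, where this map equals $\psi-b$. So there is none.

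(ii) Put $k=T-\Phi$ and $\varepsilon=[k]$. Let $D$ be fundamental for $(T,k)$, and put $g_0=P_Dk-k$. This map vanishes at the zeros of $\Phi$. Choose a continuous $\lambda:Y\to[0,1]$ equal to $1$ where $\|g_0\|\le\eta/4$ and to $0$ where $\|g_0\|\ge\eta/2$. By (4), the map
$$\Psi=\Phi-\lambda g_0=T-(1-\lambda)k-\lambda P_Dk$$
has the same zeros as $\Phi$. Since $[T-\Psi]\le\varepsilon$, it is proper. Hence $\|\Psi\|\ge\delta>0$ where $\|g_0\|\ge\eta/4$. Elsewhere $\Psi=T-P_Dk$.

As $T$ is good, there is a compact $h_0$ with $\|h_0\|<\min(\delta,\eta/2)$ which nowhere equals $T-P_Dk$. Then $g=\lambda g_0+h_0$ nowhere equals $\Phi$, and $\|g\|\le\eta$. Moreover $[g]\le\varepsilon<\omega(T)-\varepsilon$, so Lemma 1 applies to $(\Phi,g)$ with $S=\{0\}$. It gives a fundamental set $D'$ in the closed ball of radius $\eta$. By (4), $h=P_{D'}g$ has the required properties.

(iii) Put $\delta=[T-T']$. Then $\omega(T')\ge\omega(T)-\delta>3\delta$, and the removability condition for $T'$ follows from (ii). Consider the restrictions
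$$\mathcal D(T',3\delta)\to\mathcal D(T,2\delta)\to\mathcal D(T',\delta)\to\mathcal D(T,0).$$
By Lemma 2, the composition of any two consecutive arrows is bijective. Hence the middle arrow is bijective, and Lemma 2 gives $\mathcal D(T',0)\cong\mathcal D(T,0)$. □

**THEOREM 4.** *Let $\Lambda=E\times[0,1]$, let $F:\Lambda\times B\to H$, and write $F_p=F(p,\cdot)$. Let $O\subset\Lambda\times B^\circ$ be a bounded relatively open set containing the origin. Assume that:*

(c₁) *$F_{(v,0)}(w)=v+w$;*

(c₂) *for every $p_0\in\Lambda$ and $\varepsilon>0$ there is a bounded neighbourhood $\mathcal N$ of $p_0$ such that*
$$\chi\{F_p(w)-F_{p_0}(w):p\in\mathcal N,\ w\in A\}\le\varepsilon\chi(A)\quad\text{for all }A\subset B;$$

(c₃) *the zero set $Z$ of $F$ in $O$ is compact, and $\omega(F_p)>0$ whenever $(p,w)\in Z$.*

*Then $Z$ contains a point $((v,t),w)$ with $t=1$.*

*Proof.* Suppose that it does not.

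*Step 1: localization.* By (c₂), $[F_p-F_{p_0}]\to0$ as $p\to p_0$, so $\omega(F_p)$ is continuous in $p$. Let $\Lambda_g$ be the set of $p$ for which $F_p$ is a good model. By Lemma 3 it contains $E\times\{0\}$, and it is open and closed in $\{p:\omega(F_p)>0\}$. The part of $Z$ over $\Lambda_g$ is therefore compact.

Replace $O$ by a small neighbourhood of this part. We may then assume that the projection of $\bar O$ to $\Lambda$ lies in a compact set $\Pi\subset\Lambda_g$, and that $F$ has no zeros on the closed set
$$Y_0=(\bar O\setminus O)\cup(\bar O\cap\{t=1\}).$$

Put $\varepsilon=\frac13\min_{p\in\Pi}\omega(F_p)$. Apply (c₂) with $\varepsilon/2$ and take a Lebesgue number for the resulting cover of $\Pi$. We obtain a locally finite triangulation of $\Lambda$ such that, for every closed simplex $\Sigma$ meeting $\Pi$ and every $p'\in\Sigma$,

$$\chi\{F_p(w)-F_{p'}(w):p\in\Sigma,\ w\in A\}\le\varepsilon\chi(A)\quad(A\subset B).\tag{5}$$

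Only finitely many simplices meet $\Pi$. By (5), $F$ and all its compact perturbations are proper on $\bar O$. In particular $\|F\|\ge\eta>0$ on $Y_0$.

*Step 2: general position.* We claim that there is a compact $h:\bar O\to H$ with $\|h\|<\eta$ such that $\tilde F=F-h$ has no zeros over the $(m-1)$-simplices.

Treat those which meet $\Pi$ one at a time. An affine parametrization of such a simplex identifies the part of $\bar O$ over it with a thin set. By (5) and Lemma 3(ii), an arbitrarily small compact perturbation removes the zeros there. Dugundji's theorem extends it to a compact map on $\bar O$ with the same bound. By properness, sufficiently small later perturbations create no zeros over the simplices already treated. This proves the claim.

*Step 3: a number for each $m$-simplex.* For $p\in\Pi$, let $d_p$ be the unique nonzero element of $\mathcal D(F_p,\varepsilon)$. If $p,p'\in\Pi$ lie in one simplex, then
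$$\mathcal A(F_p,0)\subset\mathcal A(F_{p'},\varepsilon)\subset\mathcal A(F_p,2\varepsilon).$$
By Lemma 2, the nonzero element of $\mathcal D(F_p,2\varepsilon)$ is nonzero on the first class. Hence it restricts to both $d_p$ and $d_{p'}$, and these agree wherever both are defined.

Also, $d_p$ is invariant under invertible affine changes of the variable $v\in E$. Indeed, such a change preserves $\mathcal A(F_p,\varepsilon)$ and carries $d_p$ to a nonzero element of $\mathcal D(F_p,\varepsilon)$.

Let $\sigma$ be an $m$-simplex meeting $\Pi$, with relative interior $\sigma^\circ$. Choose $p\in\sigma\cap\Pi$ and an affine bijection $\alpha$ of $E$ onto the affine hull of $\sigma$. Let $\varphi(\sigma)$ be the value of $d_p$ on the map $v+w\mapsto\tilde F(\alpha v,w)$ with domain
$$\{v+w:\alpha v\in\sigma^\circ,\ (\alpha v,w)\in O\}.$$
This pair belongs to $\mathcal A(F_p,\varepsilon)$ by (5) and Step 2. By the preceding remarks, $\varphi(\sigma)$ does not depend on $p$ or $\alpha$. If $\sigma$ misses $\Pi$, the domain is empty and we put $\varphi(\sigma)=0$.

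*Step 4: the sum over the faces of a simplex.* Let $\Sigma$ be an $(m+1)$-simplex with vertices $p_0,\dots,p_{m+1}$, and let $p\in\Sigma\cap\Pi$. Take an $m$-simplex $S\subset E$ with vertices $v_0,\dots,v_m$, and subdivide it from its barycentre $b$ into $m+1$ simplices.

Let $\alpha_0$ be affine with $\alpha_0v_i=p_i$. Let $\alpha_1$ be affine on each piece, with $\alpha_1v_i=p_i$ and $\alpha_1b=p_{m+1}$. Thus $\alpha_0$ parametrizes one $m$-face of $\Sigma$, and $\alpha_1$ parametrizes all the others.

Each map $\alpha_s=(1-s)\alpha_0+s\alpha_1$ sends $S$ into $\Sigma$ and $\partial S$ into the $(m-1)$-skeleton. Consequently $\tilde F(\alpha_sv,w)$, on the set where $v\in{\rm int}\,S$ and $(\alpha_sv,w)\in O$, is a homotopy in $\mathcal A(F_p,\varepsilon)$. The map $\alpha_1$ also sends the boundary of each piece into the $(m-1)$-skeleton. From (d₁), (d₂) and Step 3 we get
$$\sum_{\sigma\subset\partial\Sigma}\varphi(\sigma)=0.$$

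Add these equations over all $\Sigma$ meeting $\Pi$. Interior $m$-simplices meeting $\Pi$ occur twice, and those in $\{t=1\}$ have $\varphi=0$. So the sum of $\varphi(\sigma)$ over $\sigma\subset\{t=0\}$ is $0$.

On the other hand, by (c₁) and the proof of Lemma 3(i), this sum is the degree modulo 2 of $I-h$ on the slice $t=0$ of $O$. The slice contains $0$, and $\|h\|<\eta\le\|v+w\|$ on its boundary. The degree is therefore $1$, a contradiction. □

## 4. Main results

**DEFINITION 3** [12, 14]. A point $x$ is an *exceptional element* for $f$ if $(x,f(x)+\mu x)$ is complementary for some $\mu>0$. A family $\{x^r\}_{r>0}$ of such points is an *exceptional family* if $\|x^r\|\to\infty$ as $r\to\infty$. It is *regular* if $\|x^r\|=r$ for all $r$.

**DEFINITION 4.** Let $\mu>0$. A sequence $(x_n)$ is *$\mu$-exceptional of radius $r$* if $\|x_n\|\to r$ and there are complementary pairs $(x_n,u_n)$ with
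$$\|f(x_n)+\mu x_n-u_n\|\to0.$$
We say that $f$ has an *approximate exceptional family* if, for one fixed $\mu>0$, it has $\mu$-exceptional sequences of arbitrarily large radii.

As in [12], we work with the map
$$G(x)=P_K(x-f(x)).$$
For $\mu\ge0$ and $t=1/(1+\mu)$, formula (1) shows that $x=tG(x)$ if and only if $x$ solves $NCP(f+\mu I,K)$.

**LEMMA 5.** *Let $f$ be uniformly continuous on bounded sets, $\mu>0$ and $t=1/(1+\mu)$. Every $\mu$-exceptional sequence satisfies $x_n-tG(x_n)\to0$. Conversely, if $\|x_n\|\to r$ and $x_n-tG(x_n)\to0$, then $x_n'=tG(x_n)$ is $\mu$-exceptional of radius $r$.*

*Proof.* With $e_n=f(x_n)+\mu x_n-u_n$, formula (1) gives $x_n/t=P_K(x_n-f(x_n)+e_n)$. As $P_K$ is nonexpansive, the first assertion follows. For the second, put $u_n=G(x_n)-x_n+f(x_n)$. Then $(x_n',u_n)$ is complementary and
$$f(x_n')+\mu x_n'-u_n=f(x_n')-f(x_n)+x_n-x_n'\to0.\qquad\square$$

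**DEFINITION 5.** A map $g:H\to H$ is *decoupled* if it is weakly sequentially continuous, uniformly continuous on bounded sets, and

$$\lim_{k\to\infty}\limsup_{n\to\infty}\|g(x+y_k+z_n)-g(x+y_k)-g(x+z_n)+g(x)\|=0\tag{6}$$

for every $x\in H$ and all sequences $y_k\rightharpoonup0$, $z_n\rightharpoonup0$.

We write $g_x(z)=g(x+z)-g(x)$. The vector in (6) is then $g_{x+y_k}(z_n)-g_x(z_n)$. Thus (6) follows from the splitting property

$$g_x(z_n)-g_0(z_n)\to0\qquad(x\in H,\ z_n\rightharpoonup0),\tag{7}$$

which is essentially that of [1]. Unlike (7), condition (6) allows the asymptotic behaviour of $g_x(z_n)$ to depend on $x$.

**DEFINITION 6.** The cone $K$ has *property* (W) if its set of complementary pairs is weakly sequentially closed in $H\times H$.

**PROPOSITION 6.**

(i) *Bounded affine maps and strongly continuous maps are decoupled.*

(ii) *Linear combinations and compositions of decoupled maps are decoupled.*

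(iii) *If $g$ is decoupled and $A:H\to\mathcal L(H)$ is strongly continuous for the operator norm, then $x\mapsto A(x)g(x)$ is decoupled.*

(iv) *If $K$ has property* (W), *then $P_K$ is decoupled and satisfies (7).*

*Proof.* In (i)–(iii) the two continuity conditions are immediate. The maps in (i) satisfy (7), and (6) is preserved by linear combinations.

For a composition $h\circ g$, the increment at $x+y_k$ is $h_{g(x+y_k)}(g_{x+y_k}(z_n))$. By (6) for $g$ and the uniform continuity of $h$, we may replace $g_{x+y_k}(z_n)$ by $g_x(z_n)$ in the iterated limit. Since $g(x+y_k)\rightharpoonup g(x)$ and $g_x(z_n)\rightharpoonup0$, condition (6) for $h$ completes the proof of (ii).

In (iii), the increment at any fixed point $x$ is $A(x)g_x(z_n)+o(1)$. So (6) follows from (6) for $g$ and $\|A(x+y_k)-A(x)\|\to0$.

For (iv), let $z_n\rightharpoonup z$. If $x$ is a weak cluster point of $P_Kz_n$, then $(x,x-z)$ is complementary, so $x=P_Kz$. Thus $P_K$ is weakly sequentially continuous. Now let $z_n\rightharpoonup0$ and $x\in H$, and put
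$$a_n=P_Kx+P_Kz_n,\quad a_n'=P_K(x+z_n),\quad b_n=a_n-x-z_n,\quad b_n'=a_n'-x-z_n.$$
Then $a_n\in K$, $b_n\in K^*$, and $(a_n',b_n')$ is complementary. Hence
$$\|a_n-a_n'\|^2=\langle a_n-a_n',b_n-b_n'\rangle\le\langle a_n,b_n\rangle=\langle P_Kx,P_Kz_n-z_n\rangle+\langle P_Kz_n,P_Kx-x\rangle\to0.$$
This is (7). □

**EXAMPLES**

(1) In $\mathbf R^n$ every continuous map is decoupled and every closed convex cone has property (W).

(2) Closed subspaces have property (W). So do Hilbert sums of finite-dimensional cones, because complementarity holds block by block. This includes $\ell^2_+$ and infinite products of finite-dimensional Lorentz or semidefinite cones.

(3) Let $\psi_i:\mathbf R\to\mathbf R$ vanish at $0$ and be Lipschitz on bounded intervals, uniformly in $i$. Then $g(x)=(\psi_i(x_i))_i$ is decoupled on $\ell^2$. It is Lipschitz on bounded sets and continuous coordinatewise. Also $g_x(z)=g(z)$ when $x$ and $z$ have disjoint supports, so (7) follows by truncation.

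We call a decoupled map $V$ with $V(0)=0$ *singular* if $V(z_n)\to0$ for some weakly null sequence which does not tend to $0$ in norm. For a fixed $R>0$ we use the seminorm
$$|V|=\sup\{\limsup\|V(z_n)\|:z_n\rightharpoonup0,\ \|z_n\|\le2R\}.$$

**LEMMA 7.** *Let $V$ be decoupled, with $V(0)=0$.*

(i) *If $V$ is singular, there is $a>0$ such that, for every integer $k\ge1$, some weakly null sequence satisfies $\|z_n\|^2\to ka$ and $V(z_n)\to0$.*

(ii) *If $z_n\rightharpoonup0$ and $\|z_n\|\to s\le R$, then $\limsup\|V(z_n)\|\le|V|s/R$.*

(iii) *If $V$ is not singular, there is $c>0$ such that $\liminf\|V(z_n)\|\ge cs$ for all sequences as in* (ii).

(iv) *If $g$ is decoupled and $x_k\rightharpoonup x$, then $|g_{x_k}-g_x|\to0$.*

*Proof.* Let $\mathcal G\subset\mathbf R^2$ be the set of limits of $(\|z_n\|^2,\|V(z_n)\|^2)$ along weakly null sequences.

The set $\mathcal G$ is closed. Indeed, if $\gamma^k\in\mathcal G$ and $\gamma^k\to\gamma$, choose $z_k$ with $\|P_kz_k\|\le1/k$ whose pair is within $1/k$ of $\gamma^k$. This sequence is weakly null and realizes $\gamma$.

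It is also closed under addition. Let $(y_k)$ and $(z_n)$ realize $\gamma$ and $\gamma'$. Since $V(z_n)\rightharpoonup0$, condition (6) at $0$ lets us choose $n(k)\ge k$ so that
$$\langle y_k,z_{n(k)}\rangle\to0,\qquad\langle V(y_k),V(z_{n(k)})\rangle\to0,$$
$$V(y_k+z_{n(k)})-V(y_k)-V(z_{n(k)})\to0.$$
Then $y_k+z_{n(k)}$ realizes $\gamma+\gamma'$. This proves (i).

For (ii) and (iii) we may pass to a subsequence with $\|V(z_n)\|\to b$. If $s=0$, then $b=0$ by continuity. Otherwise choose an integer $j$ with $R^2\le js^2\le2R^2$. Then $(js^2,jb^2)$ lies in the compact set
$$\mathcal G_R=\{\gamma\in\mathcal G:R^2\le\gamma_1\le2R^2\}.$$
Hence $\sqrt j\,b\le|V|$, which gives (ii). If $V$ is not singular, then $\gamma_2>0$ on $\mathcal G_R$. So $\gamma_2\ge c^2\gamma_1$ there for some $c>0$, which gives (iii).

If (iv) fails, we may assume that $|g_{x_k}-g_x|>\varepsilon>0$ for all $k$. For $n\ge k$ choose $z_{k,n}$ with
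$$\|z_{k,n}\|\le2R,\qquad\|P_nz_{k,n}\|\le1/n,\qquad\|(g_{x_k}-g_x)(z_{k,n})\|>\varepsilon.$$
Listed in order of increasing $n$, these vectors form one weakly null sequence. It contradicts (6) with $y_k=x_k-x$. □

**THEOREM 8.** *Let $K$ have property* (W) *and let $f:H\to H$ be decoupled. More generally, let $K$ be any closed convex cone, let $f$ be uniformly continuous on bounded sets, and let $G=P_K\circ(I-f)$ be decoupled. Then for every $r>0$ at least one of the following holds:*

(I) *$NCP(f,K)$ has a solution of norm at most $r$;*

(II) *$f$ has an exceptional element of norm $r$;*

(III) *there are $\mu>0$, $a>0$ and a solution $x_*$ of $NCP(f+\mu I,K)$ with $\|x_*\|<r$ such that, for every integer $k\ge1$, some $\mu$-exceptional sequence of radius $(\|x_*\|^2+ka)^{1/2}$ converges weakly to $x_*$.*

*In particular, $NCP(f,K)$ has a solution, or $f$ has a regular exceptional family, or $f$ has an approximate exceptional family.*

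*Proof.* By Proposition 6, the first set of assumptions implies the second. Suppose that (I) and (II) fail. Then every point of the weakly compact set
$$Z=\{(x,t):\|x\|\le r,\ 0\le t\le1,\ x=tG(x)\}$$
satisfies $\|x\|<r$ and $t<1$.

Take $R=2r$. For $q=(x,t)\in H\times[0,1]$ put $V_q=I-tG_x$. This map is decoupled and vanishes at $0$. By Lemma 7(iv),

$$x_k\rightharpoonup x,\ t_k\to t\quad\Longrightarrow\quad|V_{(x_k,t_k)}-V_{(x,t)}|\to0.\tag{8}$$

Suppose that $V_q$ is singular for some $q=(x_*,t)\in Z$. Then $t>0$, and
$$x_*+z-tG(x_*+z)=V_q(z).$$
Lemma 7(i) and Lemma 5 give (III), with $\mu=1/t-1$.

Suppose now that no $V_q$ with $q\in Z$ is singular. We derive a contradiction from Theorem 4. Take $E=E_N$, with $N$ to be chosen, and let $B=B_N$ be the closed ball of radius $r$ in $E_N^\perp$. Put
$$F_{(v,t)}(w)=v+w-tG(v+w),\qquad O=\{((v,t),w):\|v+w\|<r\}.$$
The zeros of $F$ in $O$ correspond to the points of $Z$, and (c₁) is clear.

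We check (c₂) at $p_0=(v_0,t_0)$. By (8) and the weak compactness of $B$, there is a compact neighbourhood $\mathcal N$ of $p_0$ such that
$$|V_{(v+w,t)}-V_{(v_0+w,t_0)}|\le\varepsilon R\quad\text{for }(v,t)\in\mathcal N,\ w\in B.$$
Let $p_n\in\mathcal N$ and $w_n\in A\subset B$. After passing to a subsequence, $p_n\to p=(v,t)$, $w_n\rightharpoonup w$, and $\|w_n-w\|\to s\le\min(R,\chi(A))$. By uniform continuity,
$$F_{p_n}(w_n)-F_{p_0}(w_n)=F_p(w)-F_{p_0}(w)+\big(V_{(v+w,t)}-V_{(v_0+w,t_0)}\big)(w_n-w)+o(1).$$
The term containing $w_n-w$ is weakly null. By Lemma 7(ii), the upper limit of its norm is at most $\varepsilon s$. Formula (2) now gives (c₂).

Next, $Z$ is compact in norm. Indeed, let $(x_n,t_n)\in Z$ converge weakly to $q=(x,t)\in Z$. Then $V_q(x_n-x)=(t_n-t)G(x_n)\to0$, and so $x_n\to x$.

It remains to find $N$ such that $\omega(F_{(P_Nx,t)})>0$ for all $(x,t)\in Z$. Otherwise, for every large $N$ there is $(x_N,t_N)\in Z$ at which this number is $0$. Along a subsequence these points converge weakly to some $q=(x,t)\in Z$. Let $c$ be the constant of Lemma 7(iii) for $V_q$. For every choice of $w_N\in B_N$ we have $P_Nx_N+w_N\rightharpoonup x$. By (8), there is therefore an $N$ in the subsequence such that
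$$|V_{(P_Nx_N+w,t_N)}-V_q|\le cR/2\quad\text{for all }w\in B_N.$$
Put $p=(P_Nx_N,t_N)$, and let $w_n\rightharpoonup w$ in $B_N$ with $\|w_n-w\|\to s$. Then $F_p(w_n)\rightharpoonup F_p(w)$, and Lemma 7(ii) and (iii) give
$$\liminf\|F_p(w_n)-F_p(w)\|=\liminf\|V_{(P_Nx_N+w,t_N)}(w_n-w)\|\ge cs/2.$$
By (2), $\omega(F_p)>0$, contrary to the choice of $(x_N,t_N)$.

Thus (c₃) holds for a suitable $N$. Theorem 4 gives a point of $Z$ with $t=1$, which is the required contradiction.

Finally, if there is neither a solution nor an approximate exceptional family, then (II) holds for every $r>0$. This gives a regular exceptional family. □

**REMARK.** In $\mathbf R^n$ case (III) is impossible, since weak and norm convergence agree. So Theorem 8 contains Theorem 1 of [12]. A function defined only on $K$ is handled by applying the theorem to $f\circ P_K$, provided this map satisfies the assumptions.

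The errors in (III) can be absorbed by a single small linear perturbation.

**COROLLARY 9.** *Under the assumptions of Theorem 8, suppose that $NCP(f,K)$ has no solution. Then for every $\varepsilon>0$ there is a compact linear operator $L$ with $\|L\|\le\varepsilon$ such that $f+L$ has an exceptional family.*

*Proof.* If (II) holds for all $r$, take $L=0$. Otherwise (III) holds for some $r$. From the $k$-th sequence choose successively a term $x^k=x_*+v_k$, with error $e_k=f(x^k)+\mu x^k-u^k$, such that
$$\|v_k\|^2\ge ka/2,\qquad\|e_k\|\le\varepsilon2^{-k-1}\|v_k\|,\qquad\big\|v_k/\|v_k\|-g_k\big\|\le2^{-k-1}.$$
Here $g_k$ is the normalized component of $v_k$ orthogonal to $x_*,v_1,\dots,v_{k-1}$. The last inequality can be achieved because the sequence converges weakly to $x_*$.

The operator $U=I+\sum_k\langle\cdot,g_k\rangle(v_k/\|v_k\|-g_k)$ satisfies $\|U^{-1}\|\le2$ and $U^{-1}x^k=x_*+\|v_k\|g_k$. Hence
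$$L=-\sum_k\langle U^{-1}\cdot,g_k\rangle\,e_k/\|v_k\|$$
is a compact operator with $\|L\|\le\varepsilon$ and $Lx^k=-e_k$. The points $x^{\lceil r\rceil}$ form an exceptional family for $f+L$. □

Condition $(\theta)$ of [12] asks that each $x\in K$ of large norm admit $y\in K$ with $\|y\|<\|x\|$ and $\langle x-y,f(x)\rangle\ge0$. We need a locally uniform version.

**DEFINITION 7.** We say that $f$ satisfies *condition* $(\theta_r)$ if there is $\delta>0$ such that every $x\in K$ with $|\|x\|-r|<\delta$ admits $y\in K$ with $\|y\|\le\|x\|-\delta$ and $\langle x-y,f(x)\rangle\ge0$.

**THEOREM 10.** *Condition $(\theta_r)$ excludes $\mu$-exceptional sequences of radius $r>0$, for every $\mu>0$. If the assumptions of Theorem 8 hold and $f$ satisfies $(\theta_r)$ for all $r>\rho$, where $\rho>0$, then $NCP(f,K)$ has a solution of norm at most $\rho$.*

*Proof.* Let $(x_n)$ be such a sequence, with $f(x_n)=u_n-\mu x_n+e_n$. For large $n$, condition $(\theta_r)$ gives $y_n$ with
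$$0\le\langle x_n-y_n,f(x_n)\rangle\le-\mu\delta\|x_n\|+2\|x_n\|\,\|e_n\|.$$
This is impossible because $e_n\to0$.

An exceptional element gives a constant exceptional sequence. So for each $r>\rho$ both (II) and (III) are excluded, and $G$ has a fixed point of norm at most $r$. Let $r\downarrow\rho$ and take a weak limit. □

**REMARK.** The hypothesis on $(\theta_r)$ holds under Karamardian's condition [15], in which $y$ is taken from a fixed set $D\subset K$. Here $D$ need only be bounded.

## 5. Application to fixed point theory

The case $K=H$ gives a form of Schaefer's theorem without compactness.

**THEOREM 11.** *Let $g:H\to H$ be decoupled and let $\rho>0$. Suppose that*
$$\inf\{\|x-tg(x)\|:\rho\le\|x\|\le\rho'\}>0$$
*for every $t\in(0,1)$ and every $\rho'>\rho$. Then $g$ has a fixed point of norm at most $\rho$.*

*Proof.* Apply Theorem 8 with $K=H$, $f=I-g$ and $r=\rho$. By Lemma 5, the assumption excludes (II) and (III). □

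We also obtain a counterpart of the Altman-type theorem in [12].

**COROLLARY 12.** *Let $h:K\to K$ be such that $h\circ P_K$ is decoupled. If $I-h$ satisfies $(\theta_r)$ for all large $r$, then $h$ has a fixed point.*

*Proof.* For $f=I-h\circ P_K$ we have $G=h\circ P_K$. Theorem 10 gives a fixed point of $G$, which lies in $K$. □

## 6. Complementarity problems with quasilinear functions

For quasilinear functions, every radius is attained at least approximately, and condition $(\theta_r)$ is needed at only one radius.

**THEOREM 13.** *Let $K$ have property* (W). *Let $f(x)=A(x)x+g(x)$, where $A:H\to\mathcal L(H)$ and $g:H\to H$ are strongly continuous, the former for the operator norm.*

(i) *For every $r>0$, there is a solution of $NCP(f,K)$ of norm at most $r$, or a $\mu$-exceptional sequence of radius $r$ for some $\mu>0$. In particular, $(\theta_r)$ for one $r>0$ implies solvability.*

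(ii) *Suppose that, whenever $\mu>0$ and $x$ solves $NCP(f+\mu I,K)$, no weakly null sequence of unit vectors satisfies*
$$(1+\mu)z_n-P_K(z_n-A(x)z_n)\to0.$$
*Then $NCP(f,K)$ has a solution or $f$ has a regular exceptional family.*

*Proof.* By Proposition 6, $f$ is decoupled. For $z_n\rightharpoonup0$ we have $f(x+z_n)=f(x)+A(x)z_n+o(1)$. Property (7) of $P_K$ then gives

$$V_{(x,t)}(z_n)=z_n-tP_K(z_n-A(x)z_n)+o(1).\tag{9}$$

In case (III), Lemma 5 provides $z_n\rightharpoonup0$ with $\|z_n\|^2\to a$ and $V_{(x_*,t)}(z_n)\to0$, where $t=1/(1+\mu)$. The principal part of (9) is positively homogeneous. So the assumption in (ii) excludes (III), which proves (ii).

For (i), only case (III) needs attention. By homogeneity, $V_{(x_*,t)}(sz_n)\to0$ for every $s>0$. Choose $s$ with $\|x_*\|^2+s^2a=r^2$, and apply Lemma 5 to $x_*+sz_n$. The last assertion of (i) follows from the first assertion of Theorem 10. □

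**REMARK.** In (ii) the operator $A(x)$ is tested only at exceptional elements, and only for their own multipliers. Elsewhere the maps $I-tG$ need not be proper.

## 7. Examples concerning the assumptions

Let $e_1$ be the first unit vector of $\ell^2$, and let $S$ be the weighted shift
$$(Sx)_1=0,\qquad(Sx)_{n+1}=\frac n{n+1}x_n.$$

**EXAMPLE 1** (the third case is needed). Let $K=\ell^2_+$ and $f(x)=x-2Sx-e_1$. The equation $x=tG(x)$ forces $x_n=(2t)^n/(2n)$. This sequence lies in $\ell^2$ only if $t\le1/2$, and then its norm is at most $\pi/(2\sqrt6)<1$. Thus there is no solution and no exceptional family.

Moreover, $f$ satisfies the original condition $(\theta)$. If it failed at some $x\in K$ with $\|x\|>1$, then $x$ would minimize $\langle f(x),\cdot\rangle$ on $\{y\in K:\|y\|\le\|x\|\}$. By the Lagrange multiplier rule, $x$ would be a solution or an exceptional element. So the uniformity in Definition 7 cannot be omitted.

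**EXAMPLE 2** (condition (6) is needed). Let $K=\ell^2_+$ and $m_i(x)=x_1^2+\dots+x_i^2$. Put $f=I-h$, where
$$h(x)=(2,\ m_1(x)x_1,\ m_2(x)x_2,\ \dots).$$
This cubic polynomial is weakly sequentially continuous and Lipschitz on bounded sets. On $K$ we have $G=h$.

Let $x\in K$, $0<t\le1$ and $1<\beta<t\|x\|^2$. Let $k$ be the first index with $tm_k(x)\ge\beta$, and put $\xi=(x_i)_{i\ge k}$. Then $\|\xi\|^2\ge\|x\|^2-\beta/t$. The coordinates of $th(x)$ beyond the $k$-th have norm at least $\beta\|\xi\|$, while those of $x$ have norm at most $\|\xi\|$. Therefore

$$\|x-th(x)\|\ge(\beta-1)(\|x\|^2-\beta/t)^{1/2}.\tag{10}$$

By Lemma 5, every $\mu$-exceptional sequence has radius at most $\sqrt{1+\mu}$. So there is no approximate exceptional family.

A solution would have $x_1=2$ and, by (10), $\|x\|\le1$, which is impossible. Finally, let $x=th(x)$ with $x\in K$. If $t\ge1/4$, then (10) gives $\|x\|\le2$. If $t<1/4$, induction gives $x_i\le2\cdot4^{-i}$, so $\|x\|<1$. Hence there is no exceptional family either.

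**EXAMPLE 3** (a condition on the cone is needed). In $\mathbf R\times\ell^2$ let $K=\{(\tau,\xi):\|\xi\|\le\tau\}$, and consider the affine function
$$f(\tau,\xi)=\big(2\tau-1,\ -S\xi-\tfrac\tau2e_1\big).$$
On $K$ we have $\langle f(x),x\rangle\ge\tau^2/2-\tau$. Along a $\mu$-exceptional sequence, $\langle f(x_n),x_n\rangle=-\mu\|x_n\|^2+o(1)$. So all such sequences have radius at most $2\sqrt2$, and there is no exact or approximate exceptional family.

The origin is not a solution, since $f(0)\notin K^*$. Suppose that $(\tau,\xi)$ is a solution with $\tau>0$, and put $b=S\xi+\frac\tau2e_1\ne0$. Then $\xi$ maximizes $\langle b,\cdot\rangle$ on the ball of radius $\tau$. Hence $\|\xi\|=\tau$ and $b=\lambda\xi$ for some $\lambda>0$. This gives $\xi_n=\tau\lambda^{-n}/(2n)$. Therefore $\lambda\ge1$ and $\|\xi\|\le\tau\pi/(2\sqrt6)<\tau$, a contradiction.
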